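\documentclass[onecolumn,12pt,journal,draftclsnofoot]{IEEEtran}
\usepackage{amssymb,amsmath,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{\bf\Large A Short Proof of Myopic Optimality in Two-Channel\\
Opportunistic Access under a False Alarm Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Opportunistic access to two independent and identical Gilbert-Elliott channels through an imperfect detector is revisited. Zhao and Krishnamachari proved that the myopic policy is optimal when the false alarm probability is below an explicit threshold and the initial beliefs lie between the transition probabilities $p_{01}$ and $p_{11}$. A short proof of this theorem is given, which uses no value function and treats positive and negative correlation together. Under every policy, the expected advantage of the sensed channel over the other channel obeys a scalar linear recursion. Summing the recursion expresses the loss of any policy as a positive combination of its one-slot losses. Under the same false alarm bound, the restriction on the initial beliefs is then removed.
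\end{abstract}

\section{Introduction}

A user has access to $N$ independent channels, each moving between a good state $1$ and a bad state $0$ as a Markov chain with the same transition probabilities $\{p_{ij}\}$. The user senses one channel per slot, and earns a unit reward if that channel is good and the detector reports it so. The choice of channel determines both the present reward and what is learned for later slots. The myopic policy disregards the second effect and picks the channel most likely to be good.

Zhao and Krishnamachari~\cite{ZK} (see also~\cite{LZK}) studied this problem under a bound on the false alarm probability, with initial beliefs between $p_{01}$ and $p_{11}$. They showed that the myopic policy is a round-robin rule, and their main theorem is that it is optimal for $N=2$. The proof reduces optimality to one-step deviations and uses the round-robin rule to show that the myopic value, conditioned on the previous action and hidden states, does not depend on the beliefs. It then bounds a difference of such conditional values by backward induction, expanding over the four joint states and separating the two signs of $p_{11}-p_{01}$.

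This note proves the same theorem from one identity. Let $d_t$ be the expected state of the sensed channel minus that of the other channel in slot $t$, and let $\ell_t\ge 0$ be the expected amount by which the sensed channel's belief falls short of the larger belief. Under the hypotheses of the theorem, every policy satisfies
\[
d_t+\rho\, d_{t-1}=c_t-2\ell_t ,
\]
where $\rho\in[0,1)$ and $c_t$ do not depend on the policy. The objective is to maximize $\sum_t d_t$, which is a positive combination of the left sides. A policy is therefore optimal exactly when every $\ell_t$ vanishes.

For error-free feedback, where $\rho=0$, this reduces to an argument of Murugesan, Schniter, and Shroff~\cite{MSS}: with two channels, the expected reward of a myopic action does not depend on earlier actions. That property fails when $\rho>0$. Our observation is that the single term $\rho\,d_{t-1}$ accounts for the failure exactly.

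\section{Problem Formulation}

\subsection{System Model}

Let $S_i(t)\in\{0,1\}$ be the state of channel $i$ in slot $t$. The $N\ge2$ chains are independent, with $\Pr[S_i(1)=1]=\omega_i(1)$ and, as in~\cite{ZK}, $p_{01},p_{11}\in(0,1)$. In slot $t$ the user senses channel $a(t)$. The acknowledgement, which is both the reward and the observation, is
\begin{equation}
K(t)=Z(t)\,S_{a(t)}(t).
\label{eq:K}
\end{equation}
Here the $Z(t)\in\{0,1\}$ are independent of one another and of the channels, and $\Pr[Z(t)=0]=\epsilon$ is the false alarm probability. We call $K(t)=1$ an ACK and $K(t)=0$ a NAK. Miss detections play no role, since a bad channel gives a NAK whatever the detector reports.

Let $H_t=(K(1),\ldots,K(t))$, with $H_0$ empty. A policy $\pi$ chooses $a(t)$ as a function of $H_{t-1}$.\footnote{This includes all policies that map beliefs to actions. A randomized policy is a mixture of the policies considered here and cannot outperform the best of them.} In particular, $Z(t)$ is independent of $(a(t),S_1(t),\ldots,S_N(t))$. For a horizon $T$, the goal is to maximize
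\[
J(\pi)=\E\sum_{t=1}^T K(t)=(1-\epsilon)\sum_{t=1}^T \E\, S_{a(t)}(t).
\]

\subsection{Belief Update}

The \emph{belief} and the \emph{posterior} of channel $i$ in slot $t$ are
\[
\omega_i(t)=\E[S_i(t)\mid H_{t-1}],\qquad \nu_i(t)=\E[S_i(t)\mid H_t].
\]
The likelihood of a given history is a product of factors that each involve one channel, so the channels remain independent given the history. With $\lambda=p_{11}-p_{01}$, Bayes' rule and the Markov property give
\begin{equation}
\nu_i(t)=
\begin{cases}
1, & i=a(t),\ K(t)=1,\\[2pt]
\dfrac{\epsilon\,\omega_i(t)}{\epsilon\,\omega_i(t)+1-\omega_i(t)}, & i=a(t),\ K(t)=0,\\[8pt]
\omega_i(t), & i\ne a(t),
\end{cases}
\qquad
\omega_i(t+1)=p_{01}+\lambda\,\nu_i(t).
\label{eq:update}
\end{equation}
Let $p_-$ and $p_+$ be the smaller and the larger of $p_{01}$ and $p_{11}$, and put $I=[p_-,p_+]$. By \eqref{eq:update}, all beliefs lie in $I$ from slot $2$ on, under any policy.

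\section{Structure and Optimality of Myopic Policy}

A policy is \emph{myopic} if $a(t)\in\arg\max_i\omega_i(t)$ almost surely in every slot, with ties broken in any way. All results below assume the false alarm bound
\begin{equation}
\epsilon\,\frac{p_+}{1-p_+}<\frac{p_-}{1-p_-}.
\label{eq:cond}
\end{equation}
This is exactly the hypothesis of~\cite{ZK}: it reads $\epsilon<\frac{p_{10}p_{01}}{p_{11}p_{00}}$ if $p_{11}\ge p_{01}$, and $\epsilon<\frac{p_{00}p_{11}}{p_{01}p_{10}}$ if $p_{11}<p_{01}$. It implies $\epsilon<1$.

We first recall the round-robin structure. Our optimality proof does not use it, but it describes the policy that is shown to be optimal.

\begin{theorem}\label{thm:structure}
{\it Structure of Myopic Policy \cite[Theorem 1]{ZK}.}\\
Assume \eqref{eq:cond} and $\omega_i(1)\in I$ for all $i$. List the channels by nonincreasing initial belief, let $\Cc$ be the circular order defined by this list, and sense the first channel of the list in slot $1$. The following rule is myopic.
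\begin{itemize}
\item If $p_{11}\ge p_{01}$, set $\Cc(t)=\Cc$. In slot $t>1$, stay after an ACK and move to the next channel in $\Cc(t)$ after a NAK.
\item If $p_{11}<p_{01}$, let $\Cc(t)$ be $\Cc$ for odd $t$ and its reverse for even $t$. In slot $t>1$, stay after a NAK and move to the next channel in $\Cc(t)$ after an ACK.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

To state the main result, define the one-slot loss of a policy $\pi$ by
\[
\ell_t(\pi)=\E\Big[\max_i\omega_i(t)-\omega_{a(t)}(t)\Big]\ge0,
\]
where the beliefs are those generated by $\pi$ itself. A policy is myopic if and only if all its one-slot losses vanish. Put
\begin{equation}
\rho=\epsilon\,|\lambda|\in[0,1),\qquad
\alpha_t=\frac{1-(-\rho)^{T-t+1}}{1+\rho}>0\quad(1\le t\le T).
\label{eq:alpha}
\end{equation}

\begin{theorem}\label{thm:opt}
{\it Optimality of Myopic Policy.}\\
Let $N=2$, and assume \eqref{eq:cond} and $\omega_1(1),\omega_2(1)\in I$. For every horizon $T$ there is a number $J^*$, independent of the policy, such that every policy $\pi$ satisfies
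\begin{equation}
J(\pi)=J^*-(1-\epsilon)\sum_{t=1}^T\alpha_t\,\ell_t(\pi).
\label{eq:loss}
\end{equation}
Hence a policy is optimal if and only if it is myopic.
\end{theorem}

\begin{IEEEproof}
See Appendix~B.
\end{IEEEproof}

The optimality of the myopic policy is \cite[Theorem 2]{ZK}, with the same hypotheses. The formula \eqref{eq:loss} and the converse come with the proof.

The weights $\alpha_t=1-\rho+\rho^2-\cdots+(-\rho)^{T-t}$ show what exploration is worth. Suppose that a policy deviates from the myopic action in one slot only. It recovers a fraction $\rho$ of the lost expected reward in the next slot, gives back a fraction $\rho^2$ in the slot after that, and so on. A deviation can thus improve individual later slots, but it never pays for itself.

Initial beliefs outside $I$ are called transient in~\cite{ZK}, where the optimality of the first myopic action is left undecided for such beliefs. One further computation settles this case.

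\begin{corollary}\label{cor:transient}
Let $N=2$ and assume \eqref{eq:cond}. Every myopic policy is optimal, for every horizon $T$ and all initial beliefs in $[0,1]$.
\end{corollary}

\begin{IEEEproof}
See Appendix~C.
\end{IEEEproof}

\section{Conclusion and Discussions}

For two channels and a detector satisfying \eqref{eq:cond}, the optimality of the myopic policy follows from a scalar recursion shared by all policies. Beyond ensuring $\epsilon<1$, the false alarm bound is used once, to show that the latest acknowledgement determines which channel has the larger posterior. We make no claim about optimality when $N>2$ or when \eqref{eq:cond} fails.

Two ingredients are already present in~\cite{ZK}. Lemma~\ref{lem:order} below is their property P3 written in terms of odds, and the proof of Theorem~\ref{thm:structure} is a condensed form of theirs. The coefficient $\rho$ also occurs in the induction for their Lemma~4, within an estimate on conditional values of the myopic policy. The new step here is the exact recursion for arbitrary policies, which replaces their Lemmas~2--4 and their use of the round-robin structure.

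With perfect sensing, two-channel optimality is due to Zhao, Krishnamachari, and Liu~\cite{ZKL}, and Ross~\cite{Ross} obtained a stochastic-ordering version. The proof of \cite[Proposition~2]{MSS}, which allows delayed but error-free feedback, is the closest precedent for ours. It expresses the reward of a myopic action through probabilities that depend on the channels alone, as we do with $c_t$.

Larger systems have been treated by coupling and interchange arguments. For perfect sensing, Ahmad \emph{et al.}~\cite{ALJZK} proved optimality for all $N$ when $p_{11}\ge p_{01}$. When $p_{11}<p_{01}$, they proved it for $N=3$ and gave a counterexample for $N=4$. For imperfect sensing, Wang \emph{et al.}~\cite{WCLA} gave sufficient conditions for any number of positively correlated channels, and Liu, Weber, and Zhang~\cite{LWZ} also proved optimality for identical channels under conditions on the parameters. These results reach beyond $N=2$, and their proofs carry interchange inequalities for an auxiliary value function through a backward induction. The two-channel theorem needs no such function, for either sign of the correlation.

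\section*{Appendix A: Proof of Theorem~\ref{thm:structure}}

Both theorems rest on the following consequence of Bayes' rule, which holds under any policy.

\begin{lemma}\label{lem:order}
Assume \eqref{eq:cond}, and suppose that all beliefs in slot $t$ lie in $I$. Then the sensed channel has the largest posterior after an ACK and the smallest posterior after a NAK.
\end{lemma}

\begin{IEEEproof}
The posteriors of the other channels equal their beliefs, so they lie in $I$. An ACK gives the sensed channel posterior $1$. By \eqref{eq:update}, a NAK multiplies its odds $\omega/(1-\omega)$ by $\epsilon$. The resulting odds are at most $\epsilon p_+/(1-p_+)<p_-/(1-p_-)$, so its posterior is below $p_-$.
\end{IEEEproof}

To prove Theorem~\ref{thm:structure}, we show by induction that $\Cc(t)$, read from $a(t)$, lists the channels by nonincreasing belief. This holds for $t=1$. Let $(i_1,\ldots,i_N)$ be the list in slot $t$. By Lemma~\ref{lem:order}, the posteriors are nonincreasing along $(i_1,\ldots,i_N)$ after an ACK, and along $(i_2,\ldots,i_N,i_1)$ after a NAK. If $\lambda\ge0$, these lists also order the beliefs in slot $t+1$, by \eqref{eq:update}. If $\lambda<0$, their reverses $(i_N,\ldots,i_1)$ and $(i_1,i_N,\ldots,i_2)$ do. In each case the new list is $\Cc(t+1)$ read from the channel that the rule selects. \hfill$\blacksquare$

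\section*{Appendix B: Proof of Theorem~\ref{thm:opt}}

Fix any policy $\pi$, write $\ell_t=\ell_t(\pi)$, and let $b(t)$ be the channel not sensed in slot $t$. Define
\[
\Delta(t)=S_{a(t)}(t)-S_{b(t)}(t),\qquad
d_t=\E\,\Delta(t),\qquad
m_t=\E\,|\omega_1(t)-\omega_2(t)|.
\]
Since $2S_{a(t)}(t)=S_1(t)+S_2(t)+\Delta(t)$, we have
\begin{equation}
J(\pi)=\frac{1-\epsilon}{2}\sum_{t=1}^T\Big(\E[S_1(t)+S_2(t)]+d_t\Big),
\label{eq:J}
\end{equation}
in which only the $d_t$ depend on the policy. Conditioning on $H_{t-1}$ and using $x-y=|x-y|-2(\max\{x,y\}-x)$ gives
\begin{equation}
d_t=\E\big[\omega_{a(t)}(t)-\omega_{b(t)}(t)\big]=m_t-2\ell_t.
\label{eq:d}
\end{equation}

We now compute $m_{t+1}$, omitting the argument $t$ from $a,b,K,Z,\Delta$, and $\nu$. By Lemma~\ref{lem:order}, $\nu_a-\nu_b$ has the sign of $2K-1$. As $a$, $b$, and $K$ are determined by $H_t$, \eqref{eq:update} yields
\begin{equation}
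|\omega_1(t+1)-\omega_2(t+1)|
=|\lambda|\,(2K-1)(\nu_a-\nu_b)
=|\lambda|\,\E[(2K-1)\Delta\mid H_t].
\label{eq:gap}
\end{equation}
If $Z=1$, then $K=S_a(t)$ and $(2K-1)\Delta=|\Delta|$. If $Z=0$, then $K=0$ and $(2K-1)\Delta=-\Delta$. Since $Z$ is independent of $\Delta$,
\begin{equation}
\E[(2K-1)\Delta]=(1-\epsilon)\Pr[S_1(t)\ne S_2(t)]-\epsilon\,d_t.
\label{eq:key}
\end{equation}
Taking expectations in \eqref{eq:gap} therefore gives
\[
m_{t+1}=c_{t+1}-\rho\,d_t,\qquad\text{where}\quad
c_{t+1}=|\lambda|(1-\epsilon)\Pr[S_1(t)\ne S_2(t)].
\]
Set $c_1=|\omega_1(1)-\omega_2(1)|$ and $d_0=0$. No $c_t$ depends on the policy, and by \eqref{eq:d},
\begin{equation}
d_t+\rho\,d_{t-1}=c_t-2\ell_t\qquad(1\le t\le T).
\label{eq:rec}
\end{equation}

The weights \eqref{eq:alpha} satisfy $\alpha_T=1$ and $\alpha_t+\rho\,\alpha_{t+1}=1$ for $t<T$. Hence
\[
\sum_{t=1}^T d_t=\sum_{t=1}^T\alpha_t\,(d_t+\rho\,d_{t-1})
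=\sum_{t=1}^T\alpha_tc_t-2\sum_{t=1}^T\alpha_t\ell_t .
\]
Substituting into \eqref{eq:J} proves \eqref{eq:loss}. Since $(1-\epsilon)\alpha_t>0$, we have $J(\pi)\le J^*$, with equality exactly for the myopic policies. \hfill$\blacksquare$

\section*{Appendix C: Optimality under Transient Initial Belief States}

We prove Corollary~\ref{cor:transient}, keeping the notation of Appendix~B. The case $T=1$ is immediate, so let $T\ge2$. Equations \eqref{eq:J}, \eqref{eq:d}, and \eqref{eq:key} hold for all initial beliefs. Lemma~\ref{lem:order} applies from slot $2$ on, so \eqref{eq:rec} holds for $t\ge3$. Summing with the same weights, and using $d_2=m_2-2\ell_2$, gives
\begin{equation}
\sum_{t=1}^T d_t=(d_1+\alpha_2m_2)+\sum_{t=3}^T\alpha_tc_t-2\sum_{t=2}^T\alpha_t\ell_t .
\label{eq:transient}
\end{equation}

Let $A=\E[K(1)\Delta(1)]$ and $B=\E[(1-K(1))\Delta(1)]$. Averaging over the two values of $K(1)$ gives $m_2=|\lambda|(|A|+|B|)$. An ACK forces $\Delta(1)\ge0$, so $A\ge0$. Also $A+B=d_1$, and $A-B$ is given by \eqref{eq:key}. Thus
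\[
m_2=|\lambda|\max\{A+B,\;A-B\}=\max\{|\lambda|\,d_1,\;c_2-\rho\,d_1\}.
\]
Using $1-\rho\,\alpha_2=\alpha_1$, we obtain
\[
d_1+\alpha_2m_2=\max\big\{(1+\alpha_2|\lambda|)\,d_1,\;\alpha_1d_1+\alpha_2c_2\big\},
\]
which is increasing in $d_1=c_1-2\ell_1$. A myopic policy therefore maximizes the first term on the right of \eqref{eq:transient} and makes the last sum zero. By \eqref{eq:J}, it is optimal. \hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{ZK}
Q.~Zhao and B.~Krishnamachari, ``Structure and optimality of the myopic policy in opportunistic access with noisy observations,'' arXiv:0802.1379, 2008.

\bibitem{LZK}
K.~Liu, Q.~Zhao, and B.~Krishnamachari, ``Dynamic multichannel access with imperfect channel state detection,'' \emph{IEEE Transactions on Signal Processing}, vol.~58, 2010.

\bibitem{MSS}
S.~Murugesan, P.~Schniter, and N.~B. Shroff, ``Multiuser scheduling in a Markov-modeled downlink using randomly delayed ARQ feedback,'' arXiv:1002.3312, 2010.

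\bibitem{ZKL}
Q.~Zhao, B.~Krishnamachari, and K.~Liu, ``On myopic sensing for multi-channel opportunistic access: Structure, optimality, and performance,'' arXiv:0712.0035, 2007.

\bibitem{Ross}
S.~M. Ross, ``A Markov chain choice problem,'' \emph{Probability in the Engineering and Informational Sciences}, vol.~27, 2013.

\bibitem{ALJZK}
S.~H.~A. Ahmad, M.~Liu, T.~Javidi, Q.~Zhao, and B.~Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' arXiv:0811.0637, 2008.

\bibitem{WCLA}
K.~Wang, L.~Chen, Q.~Liu, and K.~Al~Agha, ``On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access,'' arXiv:1202.0477, 2012.

\bibitem{LWZ}
K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812, 2021.

\end{thebibliography}

\end{document}
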